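# SHARP LIMITS FOR THE WEAK CHEBYSHEV GREEDY ALGORITHM IN $H_1(\mathbb T)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dilworth, Kutzarova and Temlyakov showed that the Weak Chebyshev Greedy Algorithm converges in $H_1(\mathbb T)$ for the trigonometric system. We prove that convergence persists for every complete system $(\psi_n)$ with $\limsup n\|\psi_n-z^n\|_1<1/\pi$, and that it can fail when this upper limit equals $1/\pi$. It can also fail for an orthonormal basis of $H_2$ with $\|\psi_n-z^n\|_\infty\to0$. Finally, if the weakness parameter is less than one, then every dictionary in $H_1$ which is not uniformly integrable admits divergent realizations.

## Contents

1. Introduction
2. Convergence results for the WCGA in $H_1$
3. Divergence at the critical size
4. Divergence for an orthonormal basis
5. Necessity of uniform integrability

## 1. Introduction

This paper concerns greedy approximation in the Hardy space $H_1=H_1(\mathbb T)$, regarded as a real Banach space. Our aim is to find out how far the known convergence theorems for this space extend.

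A *dictionary* is a symmetric set $\mathcal D$ of unit vectors whose real span is dense. Every nonzero $f\in H_1$ has a unique *norming functional* $F_f$, determined by $\|F_f\|=1$ and $F_f(f)=\|f\|$. Fix a weakness parameter $0<t\le1$. The following algorithm is due to Temlyakov [10].

**Weak Chebyshev Greedy Algorithm (WCGA).** Start from $f_0:=f$. For $n\ge1$, as long as $f_{n-1}\neq0$, do the following.

1). Select $\varphi_n\in\mathcal D$ with $F_{f_{n-1}}(\varphi_n)\ge t\sup_{g\in\mathcal D}F_{f_{n-1}}(g)$.

2). Let $\Phi_n$ be the real span of $\varphi_1,\dots,\varphi_n$, and let $G_n$ be a point of $\Phi_n$ nearest to $f$.

3). Put $f_n:=f-G_n$.

The WCGA *converges* for $f$ if $\|f_n\|\to0$ in every infinite realization.

Convergence holds for all dictionaries in uniformly smooth spaces [10], and in reflexive spaces with a Fréchet differentiable Kadec–Klee norm [2]. Smoothness alone does not suffice: Dereventsov [1] gave a counterexample in a smooth renorming of $\ell_1$. For more recent developments see [11].

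The space $H_1$ is smooth, but neither positive result covers it. Dilworth, Kutzarova and Temlyakov [2, Theorem 3.5] proved that the WCGA nevertheless converges for every $f\in H_1$ under two hypotheses:

(a) $\mathcal D$ is uniformly integrable;

(b) the closed real span of each subset of $\mathcal D$ is weak-star closed.

They deduced convergence for the trigonometric dictionary $\{\pm z^n,\pm iz^n:n\geq 0\}$ [2, Theorem 3.7]. We know of no later work deciding whether either hypothesis is needed.

Call a sequence $\Psi=(\psi_n)_{n\ge0}$ of nonzero elements of $H_1$ a *complete system* if its complex span is dense. Its dictionary is
$$\mathcal D(\Psi)=\{\pm\psi_n/\|\psi_n\|,\ \pm i\psi_n/\|\psi_n\|:n\ge0\}.$$
In Sections 2 and 3 we determine how much the trigonometric system may be perturbed. In particular, we obtain the following result, whose form resembles Kadec's $1/4$-theorem [4].

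**Theorem 3.5.** *Let $0<t\le1$. If $\Psi$ is a complete system and*
$$\limsup_{n\to\infty}n\,\|\psi_n-z^n\|_1<\frac1\pi,$$
*then the WCGA converges for $\mathcal D(\Psi)$ and every $f\in H_1$. There is a complete system of polynomials for which this upper limit equals $1/\pi$ and the WCGA diverges for some $f$.*

Theorem 3.4 gives an exact criterion for any rate $\varepsilon_n\to0$ in place of $c/n$: the essential norm of the Hankel matrix $(\varepsilon_{i+j})$ must be less than one.

In Section 4 we obtain divergence for an orthonormal basis of $H_2$ with $\|\psi_n-z^n\|_\infty\to0$. Thus (b) cannot be omitted even for uniformly bounded orthonormal bases. The examples of Sections 3 and 4 include the case $t=1$, and in them the algorithm has exactly one admissible element at each step.

In Section 5 we show that, when $t<1$, hypothesis (a) is necessary for each individual dictionary.

We use the following notation. The measure $m$ is normalized Lebesgue measure, $\|\cdot\|$ is the norm of $L_1(m)$, and
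$$\langle u,g\rangle=\Re\int_{\mathbb T}\bar u g\,dm .$$
The *spectrum* of $g$ is the support of its Fourier coefficients $\hat g$, and $\|g\|_A=\sum|\hat g(n)|$. The closed real span of $E$ is $[E]$. A subspace is *proximinal* if it contains a nearest point to every $f$. A sequence in $H_1$ converges weak-star exactly when it is bounded and converges coefficientwise. Bounded sequences have weak-star convergent subsequences, and the norm is weak-star lower semicontinuous.

## 2. Convergence results for the WCGA in $H_1$

We begin with two standard facts.

*Fact 2.1.* Every real functional of norm at most one on $H_1$ has the form $\langle u,\cdot\rangle$ with $|u|\le1$. A nonzero $h\in H_1$ is nonzero almost everywhere, and for such $u$
$$\int|h|\,|u-\operatorname{sgn}h|^2\,dm\le2\big(\|h\|-\langle u,h\rangle\big).\tag{1}$$

*Fact 2.2.* Let $\Phi$ be a finite-dimensional real subspace and let $f\notin\Phi$. By the Hahn–Banach theorem there is a functional $F_{f,\Phi}$ of norm one which vanishes on $\Phi$ and takes the value $\operatorname{dist}(f,\Phi)$ at $f$. It norms $f-G$ for every nearest point $G\in\Phi$, so it is unique, and $F_{f_n}=F_{f,\Phi_n}$. Uniqueness also shows that $f\mapsto F_{f,\Phi}$ is norm-to-weak-star continuous off $\Phi$.

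Weak-star closed subspaces are proximinal, so the next result contains [2, Theorem 3.5]. Its last step follows the proof given there.

**Proposition 2.3.** *Suppose that $\mathcal D$ is uniformly integrable and that $[E]$ is proximinal for every $E\subseteq\mathcal D$. Then the WCGA converges for every $f\in H_1$.*

*Proof.* Suppose that $\|f_n\|\downarrow\alpha>0$. Let $y$ be a point of $[\{\varphi_n:n\ge1\}]$ nearest to $f$, and put $h=f-y$, so that $\|h\|=\alpha$. Write $F_{f_n}=\langle u_n,\cdot\rangle$ with $|u_n|\le1$. Then $\langle u_n,y\rangle\to0$, and hence $\langle u_n,h\rangle\to\|h\|$. By (1), $u_n\to\operatorname{sgn}h$ in measure. Uniform integrability gives
$$t\sup_{g\in\mathcal D}F_{f_n}(g)\le F_{f_n}(\varphi_{n+1})=\langle u_n-u_{n+1},\varphi_{n+1}\rangle\to0.$$
So $F_{f_n}\to0$ pointwise on $H_1$, contrary to $F_{f_n}(f)\ge\alpha$. $\square$

For a nonnegative sequence $\varepsilon=(\varepsilon_n)_{n\ge0}$, put
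$$\Gamma_N=(\varepsilon_{N+i+j})_{i,j\ge0},\qquad \kappa(\varepsilon)=\lim_{N\to\infty}\|\Gamma_N\|_{\ell_2\to\ell_2},\qquad M(g)=\sum_{n\ge0}\varepsilon_n|\hat g(n)|.$$
Since $\Gamma_N$ is $\Gamma_0$ with its first $N$ rows deleted, these norms decrease to $\kappa(\varepsilon)\in[0,\infty]$. If $\kappa(\varepsilon)<\infty$, then $\varepsilon\in\ell_2$, the matrix $\Gamma_0$ is bounded, and $\kappa(\varepsilon)$ is its essential norm.

For $b\in H_2$ let $b^\#=(|\hat b(n)|)_{n\ge0}$. Then
$$M(z^Nbc)\le(\Gamma_Nb^\#,c^\#)\qquad(b,c\in H_2).\tag{2}$$
By Riesz factorization, $M(g)\le\|\Gamma_N\|\,\|g\|$ for $g\in z^NH_1$.

The next lemma adapts the factorization proof of Newman's theorem on pseudo-uniform convexity (see [5, 6]).

**Lemma 2.4.** *If $\kappa=\kappa(\varepsilon)<\infty$ and $v_n\to v$ weak-star in $H_1$, then*
$$\limsup M(v_n-v)\le\kappa\big(\limsup\|v_n\|-\|v\|\big).$$

*Proof.* Pass to a subsequence realizing the upper limit on the left. Factor $v_n=b_nc_n$ with $\|b_n\|_2^2=\|c_n\|_2^2=\|v_n\|$. We may assume that $b_n=b+b_n'$ and $c_n=c+c_n'$, where $b_n'$ and $c_n'$ are weakly null in $H_2$, $\|b_n'\|_2\to\beta$ and $\|c_n'\|_2\to\gamma$. Then $v=bc$ and
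$$v_n-v=b_n'c+bc_n'+b_n'c_n'.$$
The sequences $(b_n')^\#$ and $(c_n')^\#$ are weakly null in $\ell_2$. By (2), $M$ tends to zero on the first two terms. Each coordinate of $\Gamma_0(b_n')^\#$ tends to zero, so (2) also gives $\limsup M(b_n'c_n')\le\kappa\beta\gamma$. Finally,
$$\lim\|v_n\|=(\|b\|_2^2+\beta^2)^{1/2}(\|c\|_2^2+\gamma^2)^{1/2}\ge\|v\|+\beta\gamma.\qquad\square$$

**Theorem 2.5.** *Let $\Psi$ be a complete system and let $\varepsilon_n=\|\psi_n-z^n\|$. If $\kappa(\varepsilon)<1$, then the WCGA converges for $\mathcal D(\Psi)$ and every $f\in H_1$.*

*Proof.* Since $\varepsilon_n\to0$, the dictionary is uniformly integrable. By Proposition 2.3 it suffices to show that $[E]$ is proximinal for each $E\subseteq\mathcal D(\Psi)$.

Define $Kg=\sum\hat g(n)(\psi_n-z^n)$ and $T=I+K$. Then $\|Kg\|\le M(g)$, so $T$ is bounded, and it is bounded below on $z^NH_1$ for large $N$. Let $Y$ be the closed real span of those $z^n$ and $iz^n$ which correspond to members of $E$. This space is weak-star closed, as one sees from Fejér means [2, Lemma 3.6]. Since $Y\cap z^NH_1$ has finite codimension in $Y$, the space $T(Y)$ is closed, and hence equals $[E]$.

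Let $\alpha=\operatorname{dist}(f,[E])$. The open mapping theorem gives a bounded sequence $x_n\in Y$ such that $v_n=f-Tx_n$ satisfies $\|v_n\|\to\alpha$. Along a subsequence, $x_n\to x\in Y$ and $v_n\to v$ weak-star, and $y_n=x-x_n$ satisfies $M(y_n)\to\mu<\infty$. Since $v_n=(f-Tx)+y_n+Ky_n$, we have $Ky_n\to w:=v-(f-Tx)$ weak-star, and
$$y_n=(v_n-v)-(Ky_n-w).$$
Apply Lemma 2.4 to both terms, using $\|Ky_n\|\le M(y_n)$:
$$\mu\le\kappa(\alpha-\|v\|)+\kappa(\mu-\|w\|).$$
Both brackets are nonnegative, so we may replace $\kappa$ by $1$. This yields $\|f-Tx\|\le\|v\|+\|w\|\le\alpha$. Thus $Tx$ is a nearest point. $\square$

## 3. Divergence at the critical size

In this section and the next we fix $t\in(0,1]$ and put $\delta=t^2/100$. Given nonempty finite sets $I_0<I_1<\cdots$ of nonnegative integers, we write
$$\tau_k=\delta^{\,1+|I_0|+\dots+|I_k|}.$$
Both examples rest on the following lemma. It forces the algorithm to spend all its steps on the blocks $I_k$, while completing a block merely exchanges a function $p_k$ for another of almost the same norm.

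**Lemma 3.1.** *Let $\Psi$ be a complete system with $\|\psi_j-z^j\|\le\delta$ for all $j$. Let $p_k\in H_1$ satisfy $\|p_k\|\le1+\tau_k$ for $k\geq 0$. Suppose that:*

(i) *$p_0-p_k$ lies in the real span of $\{\psi_j:j\in I_0\cup\dots\cup I_{k-1}\}$ for every $k\geq 1$;*

(ii) *for every $k$ and $j\in I_k$ there is a real functional $U_j$ of norm at most one with $U_j(p_k)=1$, $|U_j(\psi_j)|\ge1-\delta$, and $U_j(\psi_i)=0$ whenever $i\in\bigcup_l I_l$ and $i<j$.*

*Then there is $f\in H_1$ for which the WCGA with respect to $\mathcal D(\Psi)$ has exactly one admissible element at each step, and $\|f_n\|>1$ for all $n$.*

*Proof.* List $\bigcup_k I_k$ as $j_1<j_2<\cdots$. Choose $g_n=\pm\psi_{j_n}$ so that $U_{j_n}(g_n)\ge1-\delta$, and put
$$f=p_0+\sum_{n\ge1}\delta^ng_n.\tag{3}$$
Fix $n$, let $j_n\in I_k$, and let $\Phi$ be the real span of $g_1,\dots,g_{n-1}$. By (i), $f$ is congruent modulo $\Phi$ to $p_k+\delta^ng_n+r$, where $\|r\|\le2\delta^{n+1}$. Applying $U_{j_n}$ gives
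$$\operatorname{dist}(f,\Phi)\ge1+\delta^n(1-3\delta)>1.$$
Applying $F=F_{f,\Phi}$ and using $\tau_k\le\delta^{n+1}$ gives
$$\operatorname{dist}(f,\Phi)\le1+\delta^nF(g_n)+3\delta^{n+1}.$$
Hence $F(g_n)\ge1-6\delta$, and so $|F(z^{j_n})|\ge1-7\delta$.

The functions $z^j$ and $iz^j$ are orthonormal for $\langle\cdot,\cdot\rangle$. By Fact 2.1 and Bessel's inequality, $|F|\le\sqrt{14\delta}$ on all of them except $z^{j_n}$. Therefore, for $g\in\mathcal D(\Psi)$ other than $\pm g_n/\|g_n\|$,
$$|F(g)|\le\frac{\sqrt{14\delta}+\delta}{1-\delta}<0.4\,t,\qquad\text{while}\qquad F\Big(\frac{g_n}{\|g_n\|}\Big)\ge\frac{1-6\delta}{1+\delta}>0.9 .$$
By induction, $g_n/\|g_n\|$ is the only admissible element at step $n$. $\square$

**Lemma 3.2.** *Suppose that $\kappa(\varepsilon)\ge1$. For any $L$, $\eta\in(0,1)$ and $\rho>0$ there is an analytic polynomial $a$ with spectrum in $[L,\infty)$ such that $0\le\hat a\le\rho$, $\|a\|\le1$ and $M(a)\ge1-\eta$.*

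*Proof.* Every $\Gamma_N$ has nonnegative entries and norm at least one. So there are analytic polynomials $b,c$ with nonnegative coefficients such that $\|b\|_2=\|c\|_2=1$ and $M(z^Nbc)\ge1-\eta$. The norm and the coefficients of $z^Nbc$ are at most one. Now average more than $1/\rho$ such polynomials with disjoint spectra in $[L,\infty)$. $\square$

**Lemma 3.3.** *For each $s<1$ there is an analytic polynomial $h$ with a zero on $\mathbb T$ such that $\|h\|_\infty=|h(1)|=1$ and $h(0)>s$.*

*Proof.* For $0<r<1$, the polynomials $(1-z)\sum_{j=0}^nr^jz^j$ converge uniformly to $(1-z)/(1-rz)$, whose supremum norm is $2/(1+r)$. Take $r$ near $1$ and $n$ large, divide by the supremum norm, and rotate the variable. $\square$

**Theorem 3.4.** *Let $0<t\le1$, and let $\varepsilon_n>0$ tend to zero. The following are equivalent.*

(A) *$\kappa(\varepsilon)<1$.*

(B) *For every complete system $\Psi$ with $\limsup\|\psi_n-z^n\|/\varepsilon_n\le1$, the WCGA converges for $\mathcal D(\Psi)$ and every $f\in H_1$.*

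*If (A) fails, then (B) fails for a system of polynomials satisfying the conclusion of Lemma 3.1.*

*Proof.* The norm of a nonnegative matrix is monotone in its entries, so (A) implies (B) by Theorem 2.5. Suppose now that $\kappa(\varepsilon)\ge1$.

*Step 1: auxiliary polynomials.* Choose $h_0,h_1,\dots$ as in Lemma 3.3 with $\prod_lh_l(0)^2\ge1-\delta$. Put
$$A_k=\prod_{l=0}^k\|h_l\|_A^2,\qquad\eta_k=2^{-k-3},\qquad O_{-1}=1.$$
Choose $L_0\ge1$ so that $\varepsilon_j\le\delta/2$ for $j\ge L_0$. Given $L_k$ and $O_{k-1}$, make the following choices in order.

1). Take $a_k$ from Lemma 3.2 with $L=L_k$, $\eta=\eta_k$ and $\rho=\eta_k/A_{k+1}$. Let $I_k$ be its spectrum. This determines $\tau_k$.

2). For an integer $d_k\ge L_k$, put
$$O_k(z)=O_{k-1}(z)\,h_k(z^{d_k})^2,\qquad\chi_k=|O_{k-1}|-|O_k|.$$
On $\mathbb T$ the function $\chi_k$ is a nonnegative trigonometric polynomial. We have $|O_{k-1}(1)|=1$, and $h_k(z^{d_k})$ has a zero on $\mathbb T$ within $2\pi/d_k$ of $1$. Hence we can fix $d_k$ so large that $\max\chi_k>1/(1+\tau_k)$.

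3). Let $P_k$ be a positive multiple of a Fejér kernel of high order, centred at a maximum point of $\chi_k$, such that $\int\chi_kP_k\,dm=1$ and $\|P_k\|\le1+\tau_k$. Put
$$p_k=z^{N_k}P_k,\qquad u_k=z^{N_k}\chi_k,$$
with $N_k$ so large that both spectra lie above $\max I_k+\deg O_k$. Let $L_{k+1}$ lie above both spectra.

By construction,
$$\sum_{l=0}^k|u_l|+|O_k|=1,\qquad\|O_k\|_A\le A_k,\qquad O_k(0)\ge1-\delta.\tag{4}$$
Moreover, $\langle u_l,p_k\rangle$ equals $1$ if $l=k$ and $0$ otherwise. The spectra of the $u_l$ and $p_l$ miss every $I_k$.

*Step 2: the system.* Put $q_k=\eta_k(p_k-p_{k+1})$. For $k\ge0$ define
$$\psi_j=z^j+\frac{\varepsilon_j}{M(a_k)}(q_k-a_k)\quad(j\in I_k),\qquad\qquad\psi_j=z^j+\varepsilon_ja_k\quad(j=N_{k+1}).$$
Let $\psi_j=z^j$ for all other $j$. For $j\in I_k$,
$$\|\psi_j-z^j\|\le\frac{1+3\eta_k}{1-\eta_k}\,\varepsilon_j\le 2\varepsilon_j,$$
and for the remaining $j$ the bound is $\varepsilon_j$ or $0$. Thus $\|\psi_j-z^j\|\le\delta$ for all $j$, and $\limsup\|\psi_j-z^j\|/\varepsilon_j\le1$. Since $\sum_j\hat a_k(j)\varepsilon_j=M(a_k)$, we have
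$$\sum_{j\in I_k}\hat a_k(j)\psi_j=q_k.\tag{5}$$
This gives condition (i) of Lemma 3.1.

Let $Z$ be the complex span of $\Psi$. It contains $p_0$, and hence every $p_k$ by (5). The only perturbed index in the spectrum of $p_{k+1}$ is $N_{k+1}$, so $z^{N_{k+1}}\in Z$. It follows that $a_k\in Z$, and then that $z^j\in Z$ for $j\in I_k$. Thus $\Psi$ is complete.

*Step 3: the functionals.* Fix $j\in I_k$ and put $v=z^jO_{k+1}$. The spectrum of $v$ lies in
$$[\,j,\ j+\deg O_k\,]\ \cup\ [\,L_{k+1},\ j+\deg O_{k+1}\,].$$
The spectra of $p_0,\dots,p_{k-1}$ lie below these intervals, that of $p_k$ lies between them, and that of $p_{k+1}$ lies above them. Hence $\langle v,p_l\rangle=0$ for $l\le k+1$.

Replacing $v$ by $-v$ if necessary, we have
$$0\le b:=\langle v,a_k\rangle\le A_{k+1}\max\hat a_k\le\eta_k.$$
Define
$$U_j=\Big\langle\sum_{l=0}^ku_l+\Big(1-\frac b{\eta_k}\Big)u_{k+1}+v,\ \cdot\ \Big\rangle.$$
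By (4), $\|U_j\|\le1$. Also $U_j(p_l)=1$ for $l\le k$, and $U_j(p_{k+1})=1-b/\eta_k$. Consequently
$$U_j(q_l)=0=U_j(a_l)\quad(l<k),\qquad U_j(q_k)=b=U_j(a_k).$$
For $i\in I_0\cup\dots\cup I_k$ we therefore have $U_j(\psi_i)=U_j(z^i)=\langle v,z^i\rangle$. This is $0$ if $i<j$ and $\pm O_{k+1}(0)$ if $i=j$. So condition (ii) holds, and Lemma 3.1 applies. $\square$

**Theorem 3.5.** *Let $0<t\le1$. If $\Psi$ is a complete system with $\limsup n\|\psi_n-z^n\|<1/\pi$, then the WCGA converges for $\mathcal D(\Psi)$ and every $f\in H_1$. There is a complete system of polynomials for which this upper limit equals $1/\pi$ and the WCGA diverges for some $f$.*

*Proof.* For every $N\ge0$ the matrix $\big(1/(N+1+i+j)\big)_{i,j\ge0}$ has norm $\pi$. The upper bound is Hilbert's inequality. The lower bound follows from the classical test vectors $((i+1)^{-1/2})_{i<R}$ as $R\to\infty$. So $\kappa(\varepsilon)=\pi c$ for $\varepsilon_n=c/(n+1)$.

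Apply Theorem 3.4, first with $c<1/\pi$ and then with $c=1/\pi$. In the resulting example the upper limit cannot be smaller than $1/\pi$, by the first assertion. $\square$

*Remark 3.6.* Fefferman's theorem on multipliers from $H_1$ to $\ell_1$ describes the sequences for which $\kappa(\varepsilon)$ is finite; see [9].

## 4. Divergence for an orthonormal basis

The systems of Section 3 are not claimed to be minimal or uniformly bounded. We now obtain both properties, at the price of slower decay of the perturbations. The device of distributing one large function over many members of an orthonormal system goes back to Olevskii [7] and to Ovsepian and Pełczyński [8].

Let $J=\{3^s+3^{s'}:0\le s<s'\}$. Fix disjoint arcs $E_0,E_1,\dots$ with measures $\mu_l>0$ such that $\sum\mu_l\le\delta^2/24$.

**Lemma 4.1.** *Suppose that $p_l\in H_1$ and*
$$\int_{E_l}|p_l|\,dm-\int_{\mathbb T\setminus E_l}|p_l|\,dm=1\qquad(l\ge0).\tag{6}$$
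*Then, for every finitely supported sequence $(\alpha_l)$ and every polynomial $y$ with spectrum in $J$,*
$$\Big\|\sum\alpha_lp_l+y\Big\|\ge\sum|\alpha_l|+(1-\delta)\|y\|.$$

*Proof.* Ternary expansions show that an integer is an ordered sum of two members of $J$ in at most six ways. Hence $\|y\|_4^4\le6\|y\|_2^4$, and Hölder's inequality gives $\|y\|_2\le\sqrt6\,\|y\|$.

Let $E=\bigcup E_l$. Apply the reverse triangle inequality pointwise, with leading term $\alpha_lp_l$ on $E_l$ and leading term $y$ off $E$. After integration, (6) gives the lower bound
$$\sum|\alpha_l|+\|y\|-2\int_E|y|\,dm.$$
Finally, $2\int_E|y|\,dm\le2m(E)^{1/2}\|y\|_2\le\delta\|y\|$. $\square$

**Theorem 4.2.** *Let $0<t\le1$. There is an orthonormal basis $\Psi$ of $H_2$ with*
$$\sup_n\|\psi_n-z^n\|_\infty\le t^2/100,\qquad\|\psi_n-z^n\|_\infty\to0,$$
*and a function $f$ in the disc algebra, such that the WCGA in $H_1$ with respect to $\mathcal D(\Psi)$ has exactly one admissible element at each step, and $\|f_n\|>1$ for all $n$.*

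*Proof. Step 1: the blocks.* Put $C_k=32/\mu_0+4/\mu_{k+1}$. Choose powers of two $R_k$ such that
$$\frac{C_k+\sqrt{R_k}}{R_k}\le\frac\delta{k+1}.\tag{7}$$
Take sets of positive integers $B_0<B_0'<B_1<B_1'<\cdots$ with $|B_k|=|B_k'|=R_k$. Using a Hadamard matrix $(H_{ss'})$ indexed by $B_k\times B_k'$, define
$$a_k=\frac1{R_k}\sum_{s\in B_k,\ s'\in B_k'}H_{ss'}\,z^{3^s+3^{s'}}.$$
Then $\|a_k\|_2=1$. Since the matrix has norm $\sqrt{R_k}$, we also have $\|a_k\|_\infty\le\sqrt{R_k}$. Let $I_k\subset J$ be the spectrum of $a_k$. This determines all the $\tau_k$.

*Step 2: the functions $p_l$.* Let $\rho_l>0$ be numbers to be specified below. There are analytic polynomials $p_l$, with spectra disjoint from each other and from $J$, which satisfy (6) and
$$\|p_l\|\le1+\tau_l,\qquad|p_l|\le1+3\mu_l^{-1}\mathbf 1_{E_l},\qquad\max|\hat p_l|\le\rho_l.\tag{8}$$
Indeed, multiply the tent function on $E_l$ of integral one by $e^{i\xi\theta^2}$, where $z=e^{i\theta}$. By van der Corput's lemma, the Fourier coefficients of the product tend to zero uniformly as $\xi\to\infty$. Fix a large $\xi$, take a uniformly close Fejér mean, and multiply by a constant near $1$ to obtain (6). Since $J$ has arbitrarily long gaps, multiplication by a power of $z$ places the spectrum as required.

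Put $w_l=\|p_l\|_2^{-2}$. By (6) and (8),
$$\mu_l/8\le w_l\le\mu_l,\qquad\sum_lw_l|p_l|\le4.$$
For $0\le k\le\infty$ define
$$r_k=\sum_{l\le k}w_lp_l\Big/\sum_{l\le k}w_l.$$
Then $\|r_k\|_\infty\le32/\mu_0$ and $\|r_k\|_2\ge1$. For finite $k$ put
$$q_k=\eta_k(r_k-p_{k+1}),\qquad\text{where now}\quad\eta_k=\|r_k-p_{k+1}\|_2^{-1}.$$
We have $1/C_k\le\eta_k\le1$ and $\|q_k\|_\infty\le C_k$.

The $H_2$ inner product $(r_k,p_l)$ is the same for all $l\le k$. It follows that the $q_k$ are orthonormal. By counting dimensions, $q_0,\dots,q_{k-1}$ have the same real span as $p_0-p_1,\dots,p_0-p_k$. A vector in the closed complex span of the $p_l$ in $H_2$ is orthogonal to all the $q_k$ exactly when it is a multiple of $r_\infty$.

*Step 3: the basis.* Let $e_l=p_l/\|p_l\|_2$. By the preceding paragraph there is a unitary operator $S$ on $H_2$ such that
$$Sa_k=q_k,\qquad Se_{k+1}=a_k,\qquad Se_0=r_\infty/\|r_\infty\|_2,$$
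and $S$ is the identity on the orthogonal complement of all the $a_k$ and $e_l$. Put $\psi_n=Sz^n$. This orthonormal basis is a complete system in $H_1$.

For $n\in I_k$ we have
$$\psi_n=z^n+\hat a_k(n)(q_k-a_k),\tag{9}$$
so $\|\psi_n-z^n\|_\infty\le\delta/(k+1)$ by (7). For $n$ in the spectrum of $p_l$ we have $\psi_n-z^n=(z^n,e_l)(Se_l-e_l)$, and hence
$$\|\psi_n-z^n\|_\infty\le\rho_l\big(\|Se_l\|_\infty+4/\mu_l\big).$$
Here $\|Se_0\|_\infty\le32/\mu_0$, and $\|Se_l\|_\infty\le\sqrt{R_{l-1}}$ for $l\ge1$. These bounds were fixed in Step 1, so $\rho_l$ can be chosen to make the right side at most $\delta/(l+1)$. For all other $n$ we have $\psi_n=z^n$.

*Step 4: the functionals.* Since $q_k=\sum_{j\in I_k}\hat a_k(j)\psi_j$, condition (i) of Lemma 3.1 holds. For $j\in I_k$, prescribe
$$U_j(p_l)=1\quad(l\le k),\qquad U_j(p_{k+1})=1-\frac{1-\delta}{R_k\eta_k},$$
$$U_j(z^j)=(1-\delta)\operatorname{sgn}\hat a_k(j),\qquad U_j(z^i)=0\quad(i\in J,\ i\ne j).$$
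By (7), $R_k\eta_k\ge1$, so $U_j(p_{k+1})\in[0,1]$. By Lemma 4.1 and the Hahn–Banach theorem, $U_j$ extends to a real functional of norm at most one on $H_1$. We have
$$U_j(q_l)=0=U_j(a_l)\quad(l<k),\qquad U_j(q_k)=(1-\delta)/R_k=U_j(a_k).$$
By (9), $U_j(\psi_i)=U_j(z^i)$ for $i\in I_0\cup\dots\cup I_k$, which gives condition (ii).

Lemma 3.1 now applies. The series (3) consists of polynomials and converges uniformly, so $f$ belongs to the disc algebra. $\square$

*Remark 4.3.* The constant in Theorem 3.5 is sharp for perturbations measured in the norm of $H_1$. We have not determined the critical rate for the supremum norm.

## 5. Necessity of uniform integrability

Throughout this section $\mathcal D$ is a dictionary in $H_1$ which is not uniformly integrable. This means that
$$\lambda=\lambda(\mathcal D):=\lim_{s\downarrow0}\ \sup\Big\{\int_E|g|\,dm:\ g\in\mathcal D,\ m(E)\le s\Big\}>0.$$
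Fix $g_k\in\mathcal D$ and measurable sets $E_k$ with $m(E_k)\to0$ and $\lambda_k:=\int_{E_k}|g_k|\,dm\to\lambda$.

For $|u|\le1$ and $\sigma\in[-1,1]$, let $u_{k,\sigma}$ equal $\sigma\operatorname{sgn}g_k$ on $E_k$ and $u$ elsewhere. Then
$$\langle u_{k,\sigma},g_k\rangle=b_k(u)+\sigma\lambda_k,\qquad\text{where}\quad b_k(u):=\langle u,g_k\mathbf 1_{\mathbb T\setminus E_k}\rangle.\tag{10}$$
The first lemma uses an analytic cut-off of the kind employed by Havin [3].

**Lemma 5.1.** *For each $\epsilon>0$ there is $s>0$ such that, whenever $|u|\le1$ and $\|u+\bar z\|<s$,*
$$\sup_{g\in\mathcal D}|\langle u,g\rangle|\le\lambda+\epsilon\qquad\text{and}\qquad\limsup_k|b_k(u)|\le\epsilon.$$

*Proof.* Put $\gamma=\epsilon/4$ and $E=\{|u+\bar z|>\gamma\}$, so that $m(E)\le s/\gamma$. Let $w\in H_2$ have real part $\gamma^{-1}\mathbf 1_E$ on $\mathbb T$, with $w(0)$ real. Then $\|w\|_2^2\le2s/\gamma^3$. The function $\omega=w/(1+w)$ belongs to $H_\infty$ and satisfies
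$$|\omega|\le\min(1,|w|),\qquad|1-\omega|\le1,\qquad|1-\omega|\le\gamma\ \text{ on }E.$$
Since $\langle\bar z,\cdot\rangle$ vanishes on $H_1$, for $g\in\mathcal D$ we obtain
$$|\langle u,g\rangle|\le\|\omega g\|+|\langle u+\bar z,(1-\omega)g\rangle|\le\int_{\{|w|>\gamma\}}|g|\,dm+3\gamma.$$
The domain of integration has measure at most $2s/\gamma^5$. For small $s$ the integral is therefore at most $\lambda+\gamma$, which proves the first assertion.

For large $k$, the first assertion applies to $u_{k,1}$ and $u_{k,-1}$. By (10) it gives $|b_k(u)|+\lambda_k\le\lambda+\epsilon$, which proves the second. $\square$

**Lemma 5.2.** *Let $\Phi$ be a finite-dimensional real subspace and put $d(x)=\operatorname{dist}(x,\Phi)$. Let $f\notin\Phi$, and write $F_{f,\Phi}=\langle u,\cdot\rangle$ with $|u|\le1$.*

(i) *For every $c>0$, $\ \liminf_k\big(d(f+cg_k)+d(f-cg_k)\big)\ge2d(f)+2c\lambda$.*

(ii) *If $\limsup_k|b_k(u)|<\lambda$, then $\operatorname{dist}(f,\Phi+\mathbb Rg_k)\to d(f)$.*

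*Proof.* Since $m(E_k)\to0$, we have
$$\langle u_{k,\sigma},f-y\rangle\to d(f)\tag{11}$$
uniformly in $\sigma$ and for $y$ in any bounded subset of $\Phi$.

(i) The points of $\Phi$ nearest to $f\pm cg_k$ form a bounded set. Testing the differences against $u_{k,\pm1}$ and using (10) and (11), we get
$$d(f\pm cg_k)\ge d(f)\pm c\,b_k(u)+c\lambda_k-o(1).$$
Now add the two inequalities.

(ii) Let $y_k+c_kg_k$, with $y_k\in\Phi$, be a point of $\Phi+\mathbb Rg_k$ nearest to $f$. Integration over $E_k$ shows that $d(g_k)\ge\lambda-o(1)$. Hence $(c_k)$ is bounded, and so is $(y_k)$. For large $k$ the number $\sigma_k=-b_k(u)/\lambda_k$ lies in $[-1,1]$, and $\langle u_{k,\sigma_k},g_k\rangle=0$. By (11), $\|f-y_k-c_kg_k\|\ge d(f)-o(1)$. The opposite inequality is trivial. $\square$

**Lemma 5.3.** *There is a residual set $\mathcal R\subset H_1$ with the following property. If $f\in\mathcal R$ and $\Phi$ is the real span of finitely many of the $g_k$ (possibly none), then $f\notin\Phi$ and $\limsup_k|F_{f,\Phi}(g_k)|\ge\lambda$.*

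*Proof.* Fix such a $\Phi$, an integer $N$ and a rational $\beta\in(0,\lambda)$. By Fact 2.2 the set
$$\{f\notin\Phi:\ |F_{f,\Phi}(g_k)|>\beta\text{ for some }k\ge N\}$$
is open. To see that it is dense, let $f\notin\Phi$ and $c>0$. By Lemma 5.2(i), there are $k\ge N$ and a sign for which $f'=f\pm cg_k$ satisfies
$$d(f)+c\beta<d(f')=F_{f',\Phi}(f')\le d(f)+c\,|F_{f',\Phi}(g_k)|.$$
So $f'$ belongs to the set, and $\|f'-f\|=c$. Let $\mathcal R$ be the intersection of these countably many dense open sets. $\square$

**Theorem 5.4.** *Let $0<t<1$, and let $\mathcal D$ be a dictionary in $H_1$ which is not uniformly integrable. Then the functions for which the WCGA has a divergent realization form a set which is residual in some open ball. If $\lambda(\mathcal D)=1$, this set is residual in $H_1$.*

*Proof.* Choose $\epsilon\in(0,\lambda)$ with $t(\lambda+\epsilon)<\lambda-\epsilon$, and take $s$ from Lemma 5.1. For $0<r<1$ the function $h=(1-r^2)(1-rz)^{-2}$ has norm one, and
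$$\operatorname{sgn}h=\frac{1-r\bar z}{1-rz}\longrightarrow-\bar z\quad\text{a.e. as }r\to1.$$
Fix $r$ with $\|\operatorname{sgn}h+\bar z\|<s/2$. Since $|h|$ is bounded below, (1) provides $\gamma\in(0,1/2)$ such that
$$|u|\le1,\quad\langle u,h\rangle>1-2\gamma\quad\Longrightarrow\quad\|u+\bar z\|<s.$$

Let $f\in\mathcal R$ with $\|f-h\|<\gamma$. We construct a realization which uses only the elements $\pm g_k$ and has $\|f_n\|>1-\gamma$ for all $n$. The inequality holds for $n=0$.

Suppose that $n$ steps have been made, and write $F_{f_n}=\langle u,\cdot\rangle$ with $|u|\le1$. Then $\langle u,h\rangle>\|f_n\|-\gamma>1-2\gamma$, so Lemma 5.1 applies to $u$. By Lemmas 5.2(ii) and 5.3 there is $k$ such that
$$\operatorname{dist}(f,\Phi_n+\mathbb Rg_k)>1-\gamma\qquad\text{and}\qquad|F_{f_n}(g_k)|>\lambda-\epsilon>t\sup_{g\in\mathcal D}F_{f_n}(g).$$
One of $\pm g_k$ is therefore admissible, and the induction continues.

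If $\lambda=1$, then for every $u$ with $|u|\le1$ we have $b_k(u)\to0$ and $\sup_{g\in\mathcal D}|\langle u,g\rangle|\le\lambda$. The same induction then keeps $\|f_n\|>\|f\|/2$ for every $f\in\mathcal R$. $\square$

Together with Proposition 2.3, this gives a converse to [2, Theorem 3.5].

**Corollary 5.5.** *Let $0<t<1$. Suppose that $\mathcal D$ is a dictionary in $H_1$ which satisfies (b), or merely that $[E]$ is proximinal for every $E\subseteq\mathcal D$. Then the WCGA converges for every $f\in H_1$ if and only if $\mathcal D$ is uniformly integrable.*

**Example 5.6.** The normalized kernels $\zeta(1-|a|^2)(1-\bar az)^{-2}$, with $|\zeta|=1$ and $|a|<1$, form a dictionary with $\lambda=1$. So for each $t<1$ the WCGA with respect to these kernels has a divergent realization for a residual set of $f\in H_1$.
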